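## MEAN SQUARE SENSITIVITY IN NON DIFFERENTIABLE SYMMETRIC DUALITY

Claude

*Autonomous unpublished manuscript*

We translate the two compact convex sets in the symmetric dual pairs of Mond and Schechter by vectors ranging over two convex bodies. We assume the usual convexity or pseudoconvexity, and that each translated pair has optimal solutions of equal value whose nonnegative variables lie in fixed compact convex sets. The primal solution then has a square integrable weak derivative with respect to the translation of the set in its constraints, and the integrated squares of the minors of this derivative are bounded by products of mixed volumes. No Hessian condition is needed. The bounds are best possible when the translations range over balls and the solutions are confined to convex bodies in the nonnegative orthants.

### 1. INTRODUCTION

Mond and Schechter [12] associated two symmetric dual pairs, of Wolfe and of Mond-Weir type, with a differentiable kernel $k(x,y)$ and compact convex sets $C_1\subset R^n$ and $C_2\subset R^m$. Each set enters one objective through its support function and constrains the other problem. Replacing $C_1$ by $C_1-a$ changes the primal cost vector, and replacing $C_2$ by $C_2-b$ changes the primal right hand side. Even in linear programming the primal solution $\bar x$ can jump as $a$ varies. We ask how fast it can move as $b$ varies.

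Classical sensitivity theory answers such questions locally, under second order conditions [5] which a general support function need not satisfy. For linear programs there are Lipschitz bounds, with constants depending on the constraint matrix [11]. For semi-algebraic data the solutions are smooth near generic parameters [7]. For general convex-concave data the solution map is monotone, hence locally of bounded variation and almost everywhere differentiable in the interior of its domain (see [3], and [15] for second derivatives of saddle functions). Bounded variation does not exclude jumps.

Our answer is the following. Assume the hypotheses used for weak duality in [12]. Suppose that, for $(a,b)$ in a product $A_1\times A_2$ of convex bodies, the two problems have solutions of equal value whose nonnegative variables lie in compact convex sets $X$ and $Y$. Then the distributional derivative $\partial\bar x/\partial b$ is a function, and

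$$\int_{A_1}\int_{A_2}\sum_{i,j}\Big(\frac{\partial \bar x_i}{\partial b_j}\Big)^2\,db\,da\;\le\;\int_{\partial A_1}s(\nu\mid X)\;\int_{\partial A_2}s(\nu\mid Y).$$

Here $s(u\mid X)=\max\{u^Tx : x\in X\}$, $\nu$ is the outer unit normal, and the integrals on the right are surface integrals. The kernel and the sets $C_1$, $C_2$ affect the bound only through $X$ and $Y$. This is the first of a family of inequalities, one for the minors of each order (Theorems 2 and 4). When $A_1$ and $A_2$ are balls, all of them are sharp for every pair of convex bodies $X$, $Y$ in the nonnegative orthants (Theorem 3). An example shows that the exponent 2 cannot be raised.

To our knowledge these inequalities are new. Local square integrability, without the sharp bound, could also be extracted from the area estimates of Alberti and Ambrosio [3] together with Alberti's rank one theorem [2], although we have not seen it stated. The opposite curvature in the two variables is essential: the mixed derivative of a separately convex function need not even be a measure [6]. Our proof adapts to saddle functions the method of Gromov [10] and of Alesker, Dar and Milman [4], who obtain mixed volumes from Jacobians of sums of gradient maps. The proof of sharpness uses splitting along rank one lines, as in [6] and [13].

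We collect the facts that will be used. A *convex body* is a compact convex set with nonempty interior. If $A\subset R^n$ is a convex body and $X$ is nonempty, compact and convex, then

$$\operatorname{vol}(A+\varepsilon X)=\sum_{r=0}^n c_r(A,X)\,\varepsilon^r\qquad(\varepsilon\ge0),$$

where $c_r(A,X)$ is $\binom nr$ times the mixed volume of $n-r$ copies of $A$ and $r$ copies of $X$ [16]. In particular $c_1(A,X)=\int_{\partial A}s(\nu\mid X)$. If $A$ is a ball of radius $\rho$, then $c_r(A,X)=\kappa_{n-r}\rho^{n-r}V_r(X)$, where $V_r$ is the $r$th intrinsic volume and $\kappa_j$ is the volume of the unit ball of $R^j$.

A function is *convex-concave* if it is convex in its first argument and concave in its second. At a saddle point the first argument minimises and the second maximises.

1. A continuous convex-concave function $F$ on a product of nonempty closed convex sets has a saddle point if, for some $x_0$ and $y_0$ in those sets, $F(x,y_0)\to+\infty$ as $|x|\to\infty$ and $F(x_0,y)\to-\infty$ as $|y|\to\infty$. The conditions are vacuous for bounded sets. The saddle points form a convex set [8, Chapter VI].
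2. A finite convex-concave function on a product of open convex sets is locally Lipschitz [14, Theorem 35.1].
3. If $\Psi:R^d\to R^d$ is locally Lipschitz, then almost all its fibres are countable and $\int|\det D\Psi|=\int\#\Psi^{-1}(p)\,dp$. This is the area formula [9].

Finally, for an $n\times m$ matrix $M$, let $\Delta_r(M)$ be the sum of the squares of its $r\times r$ minors. Thus $\Delta_1(M)$ is the sum of the squares of the entries. Whenever $\Delta_r$ appears, $1\le r\le\min(n,m)$.

### 2. AN INEQUALITY FOR SADDLE POINTS

Let $L$ be any real function on a product of subsets of $R^n$ and $R^m$, and put

$$L_{a,b}(x,y)=L(x,y)-a^Tx+b^Ty.$$

Suppose that for each $(a,b)$ in some product set $L_{a,b}$ has a saddle point $(x(a,b),y(a,b))$, and call the saddle value $-q(a,b)$. Then

$$(1)\qquad q(a',b)\ge q(a,b)+(a'-a)^Tx(a,b),$$

$$(2)\qquad q(a,b')\le q(a,b)-(b'-b)^Ty(a,b).$$

Indeed, with $x=x(a,b)$ and $y'=y(a',b)$,

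$$-q(a',b)\le L_{a',b}(x,y')=L_{a,b}(x,y')-(a'-a)^Tx\le-q(a,b)-(a'-a)^Tx.$$

This is (1), and (2) is proved in the same way.

We also need some linear algebra. Write a symmetric matrix $S$ of order $n+m$ in blocks and associate a matrix $N$ with it:

$$S=\begin{bmatrix}H&M\\M^T&-G\end{bmatrix},\qquad N=\begin{bmatrix}H&M\\-M^T&G\end{bmatrix}.$$

Let $\mathcal K$ be the convex cone of those $S$ for which $H$ and $G$ are positive semidefinite. A smooth function is convex-concave exactly when its Hessian lies in $\mathcal K$ everywhere. Put $\Delta_r(S)=\Delta_r(M)$. Let $\Gamma_r(S)$ be the sum of the principal minors of $N$ which use $r$ of the first $n$ indices and $r$ of the last $m$.

**LEMMA 1.** *If $S\in\mathcal K$, then all principal minors of $N$ are nonnegative and $\Gamma_r(S)\ge\Delta_r(S)$. Equality holds if $H=0$ or $G=0$.*

**PROOF:** For any square matrix $Z$, with principal submatrices $Z_I$,

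$$(3)\qquad \det\big(\operatorname{diag}(\lambda_i)+Z\big)=\sum_I\det Z_I\prod_{i\notin I}\lambda_i .$$

A real skew-symmetric matrix has nonnegative principal minors. Consider a matrix whose symmetric part is positive semidefinite. Diagonalising that part orthogonally and using (3), we see that its determinant is at least the determinant of its skew part, and so is nonnegative.

This applies to every principal submatrix of $N$. If the submatrix uses $r$ indices from each group, its skew part has determinant equal to the square of the corresponding minor of $M$. If one of its diagonal blocks vanishes, its own determinant is that square. □

**THEOREM 1.** (Mixed volume inequality) *Let $A_1\subset R^n$ and $A_2\subset R^m$ be convex bodies, and let $X\subset R^n$ and $Y\subset R^m$ be compact and convex. Suppose that maps $q$, $x$, $y$ from $A_1\times A_2$ into $R$, $X$, $Y$ respectively satisfy (1) and (2). Then, in the interior of $A_1\times A_2$, the distributional derivative $\partial x/\partial b$ is a square integrable function, it equals $-(\partial y/\partial a)^T$, and for every $r$*

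$$(4)\qquad \int_{A_1\times A_2}\Delta_r\Big(\frac{\partial x}{\partial b}\Big)\le c_r(A_1,X)\,c_r(A_2,Y).$$

**PROOF:** By (1) and (2), $q$ is convex-concave and Lipschitz, and $x=\nabla_1q$, $y=-\nabla_2q$ almost everywhere.

We first extend $q$ to the whole space. Define

$$q^*(\xi,\eta)=\max_{a\in A_1}\min_{b\in A_2}\,[a^T\xi-b^T\eta-q(a,b)],$$

$$Q(a,b)=\max_{\xi\in X}\min_{\eta\in Y}\,[a^T\xi-b^T\eta-q^*(\xi,\eta)].$$

The first formula shows that $q^*$ is Lipschitz and is convex in $\xi$. By fact 1 the maximum and minimum commute, so $q^*$ is concave in $\eta$. In the same way $Q$ is Lipschitz and convex-concave on $R^n\times R^m$. Since $q^*$ is bounded on $X\times Y$,

$$(5)\qquad Q(a,b)-s(a\mid X)+s(b\mid Y)\ \text{ is bounded.}$$

Fix $(a,b)\in A_1\times A_2$ and write $x=x(a,b)$, $y=y(a,b)$. For all $\xi$ and $\eta$, (1) and (2) give

$$q^*(x,\eta)\le\max_{a'\in A_1}[a'^Tx-b^T\eta-q(a',b)]=a^Tx-b^T\eta-q(a,b),$$

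$$q^*(\xi,y)\ge\min_{b'\in A_2}[a^T\xi-b'^Ty-q(a,b')]=a^T\xi-b^Ty-q(a,b).$$

The first line implies $Q(a,b)\ge q(a,b)$, and the second implies the reverse inequality. Hence $Q=q$ on $A_1\times A_2$.

Let $F$ be the convolution of $Q$ with a standard mollifier. It is smooth and convex-concave, and it too satisfies (5). It follows that $d^T\nabla_1F\le s(d\mid X)$ for all $d$, so $\nabla_1F\in X$. Similarly $-\nabla_2F\in Y$.

Let $\pi_i$ be the nearest point projection onto $A_i$. It is Lipschitz, and it is the gradient of the convex function

$$\phi_i(p)=\max_{u\in A_i}\big(p^Tu-\tfrac12|u|^2\big),$$

which differs from $s(p\mid A_i)$ by a bounded amount. For $\varepsilon,\delta>0$ put

$$\Psi(a,b)=\big(\pi_1(a)+\varepsilon\nabla_1F(a,b),\ \pi_2(b)-\delta\nabla_2F(a,b)\big).$$

This maps $R^n\times R^m$ into $(A_1+\varepsilon X)\times(A_2+\delta Y)$. Its fibre over $(\alpha,\beta)$ is the set of saddle points of the convex-concave function

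$$F(a,b)+\varepsilon^{-1}\big(\phi_1(a)-\alpha^Ta\big)-\delta^{-1}\big(\phi_2(b)-\beta^Tb\big).$$

Up to a bounded term this function is

$$\varepsilon^{-1}s(a\mid A_1+\varepsilon X-\alpha)-\delta^{-1}s(b\mid A_2+\delta Y-\beta).$$

By fact 1, the fibre over every interior point of $(A_1+\varepsilon X)\times(A_2+\delta Y)$ is therefore nonempty and convex. A nonempty countable convex set is a single point, so fact 3 gives

$$(6)\qquad \int_{R^n\times R^m}|\det D\Psi|=\operatorname{vol}(A_1+\varepsilon X)\operatorname{vol}(A_2+\delta Y).$$

We now compare coefficients in (6). Let $N$ be the matrix associated with $S=\nabla^2F$. Almost everywhere,

$$D\Psi=\begin{bmatrix}D\pi_1&0\\0&D\pi_2\end{bmatrix}+\begin{bmatrix}\varepsilon I&0\\0&\delta I\end{bmatrix}N,$$

and $D\pi_1$, $D\pi_2$ are symmetric and positive semidefinite. Write $\det D\Psi=\sum\gamma_{ij}(a,b)\,\varepsilon^i\delta^j$. At a given point, diagonalise $D\pi_1$ and $D\pi_2$ by orthogonal changes of coordinates in $R^n$ and $R^m$. These changes preserve $\mathcal K$, so (3) and Lemma 1 show that every $\gamma_{ij}$ is nonnegative. By (6) each $\gamma_{ij}$ is integrable, and (6) is an identity between polynomials in $\varepsilon$ and $\delta$. Hence

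$$\int_{R^n\times R^m}\gamma_{rr}=c_r(A_1,X)\,c_r(A_2,Y).$$

In the interior of $A_1\times A_2$ both $D\pi_i$ are identity matrices. There (3) and Lemma 1 give $\gamma_{rr}=\Gamma_r(\nabla^2F)\ge\Delta_r(\nabla^2F)$. Consequently

$$(7)\qquad \int_{A_1\times A_2}\Delta_r(\nabla^2F)\le c_r(A_1,X)\,c_r(A_2,Y).$$

Finally let the radius of the mollifier tend to zero. By (7) with $r=1$, the matrices $(\partial^2F/\partial a_i\partial b_j)$ are bounded in $L^2(A_1\times A_2)$. So in the interior the distribution $M=(\partial^2q/\partial a_i\partial b_j)$ is a square integrable function, and $\partial x/\partial b=M$, $\partial y/\partial a=-M^T$. The mollifications of $M$ converge to $M$ almost everywhere, and Fatou's lemma turns (7) into (4). □

### 3. THE WOLFE TYPE SYMMETRIC DUAL PAIR

Let $k:R^n\times R^m\to R$ be differentiable. After translation, the Wolfe type pair of [12] reads as follows.

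**Problem (P)**

$$\begin{aligned}\text{minimise }\ &k(x,y)+s(x\mid C_1-a)-y^T\nabla_2k(x,y)\\&\nabla_2k(x,y)-z\le0\\&x\ge0,\quad z\in C_2-b.\end{aligned}$$

**Problem (D)**

$$\begin{aligned}\text{maximise }\ &k(u,v)-s(v\mid C_2-b)-u^T\nabla_1k(u,v)\\&\nabla_1k(u,v)+w\ge0\\&v\ge0,\quad w\in C_1-a.\end{aligned}$$

In this section and the next we take

$$L(x,y)=k(x,y)+s(x\mid C_1)-s(y\mid C_2)\qquad(x\ge0,\ y\ge0).$$

The following lemma is the usual saddle point form of duality.

**LEMMA 2.** *Let $k$ be convex-concave. If $(\bar x,\bar y,\bar z)$ and $(\bar u,\bar v,\bar w)$ are feasible for (P) and (D) and have equal objective values, then $(\bar x,\bar v)$ is a saddle point of $L_{a,b}$. Conversely, every saddle point arises in this way from optimal solutions.*

**PROOF:** Let the two triples be feasible. For $v\ge0$, concavity and the constraints of (P) give

$$k(\bar x,v)\le k(\bar x,\bar y)-\bar y^T\nabla_2k(\bar x,\bar y)+v^T\bar z,\qquad v^T\bar z\le s(v\mid C_2-b).$$

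Together with the corresponding inequalities for (D), this shows that for all $x\ge0$ and $v\ge0$

$$(8)\qquad L_{a,b}(\bar x,v)\le\text{primal objective value},\qquad\text{dual objective value}\le L_{a,b}(x,\bar v).$$

Weak duality and the first assertion follow.

Conversely, let $(x,v)$ be a saddle point. The optimality conditions in the two variables give $z\in C_2-b$ and $w\in C_1-a$ such that, with gradients taken at $(x,v)$,

$$(9)\qquad\begin{aligned}&\nabla_2k-z\le0,&&v^T\nabla_2k=v^Tz=s(v\mid C_2-b),\\&\nabla_1k+w\ge0,&&-x^T\nabla_1k=x^Tw=s(x\mid C_1-a).\end{aligned}$$

Thus $(x,v,z)$ and $(x,v,w)$ are feasible, and both have objective value $L_{a,b}(x,v)$. □

Our standing assumption is that strong duality holds throughout the range of the parameters, with bounded solutions.

**Hypothesis (H)** $A_1\subset R^n$ and $A_2\subset R^m$ are convex bodies, and $X\subset R^n_+$ and $Y\subset R^m_+$ are compact and convex. For each $(a,b)\in A_1\times A_2$ there are given optimal solutions $(\bar x,\bar y,\bar z)$ and $(\bar u,\bar v,\bar w)$ of the primal and dual problems, with equal objective values and with $\bar x\in X$, $\bar v\in Y$.

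**THEOREM 2.** (Sensitivity) *Let $k$ be convex-concave and let (P) and (D) satisfy (H). Then $\partial\bar x/\partial b=-(\partial\bar v/\partial a)^T$ is a square integrable function in the interior of $A_1\times A_2$, and for every $r$*

$$(10)\qquad\int_{A_1\times A_2}\Delta_r\Big(\frac{\partial\bar x}{\partial b}\Big)\le c_r(A_1,X)\,c_r(A_2,Y).$$

*In particular, for almost every $a\in A_1$ the map $b\mapsto\bar x(a,b)$ belongs to the Sobolev space $W^{1,2}$ on the interior of $A_2$.*

**PROOF:** By Lemma 2, $(\bar x,\bar v)$ is a saddle point of $L_{a,b}$. Hence (1) and (2) hold and Theorem 1 applies. The last assertion follows from Fubini's theorem. □

Hypothesis (H) holds locally wherever both problems are strictly feasible. Let $U_1$ be the set of $a$ for which (D) has a feasible point with $\nabla_1k+w>0$. Let $U_2$ be the set of $b$ for which (P) has a feasible point with $\nabla_2k-z<0$. Both sets are open.

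**COROLLARY 1.** *Let $k$ be convex-concave. Then (P) has an optimal solution for every $(a,b)\in U_1\times U_2$. However these solutions are chosen, $\bar x(a,\cdot)\in W^{1,2}_{\rm loc}(U_2)$ for almost every $a\in U_1$.*

**PROOF:** If $(u,v,w)$ is strictly feasible for (D), convexity gives

$$L_{a,b}(x,v)\ge x^T(\nabla_1k(u,v)+w)+\text{constant},$$

which tends to $+\infty$ as $|x|\to\infty$ with $x\ge0$. Strict feasibility of (P) gives the other condition in fact 1. So saddle points exist, and by Lemma 2 both problems have optimal solutions, with equal values.

Any choice of optimal solutions satisfies (1) and (2). By fact 2, $q$ is locally Lipschitz, so $\bar x$ and $\bar v$ are locally bounded. Now apply Theorem 2 on countably many products of small balls. □

**COROLLARY 2.** *Under the hypotheses of Theorem 2, let $m=1$. For almost every $a\in A_1$ the optimal solutions of (P) can be chosen so that $\bar x(a,\cdot)$ is absolutely continuous and*

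$$|\bar x(a,b)-\bar x(a,b')|^2\le E(a)\,|b-b'|\qquad(b,b'\in A_2),$$

*where $\int_{A_1}E\le c_1(A_1,X)\operatorname{vol}(Y)$.*

**PROOF:** Take the continuous representative of $\bar x(a,\cdot)$, put $E(a)=\int_{A_2}|\partial\bar x/\partial b|^2\,db$, and use the Cauchy-Schwarz inequality and (10). The representative agrees with the original solutions on a dense set of $b$. Since $Y$ is compact and limits of saddle points are saddle points, Lemma 2 shows that it gives an optimal solution for every $b$. □

We next show that (10) cannot be improved when $A_1$ and $A_2$ are balls, even for kernels satisfying the Hessian hypotheses of [12]. The centres of the balls can be absorbed into $C_1$ and $C_2$, so we put them at the origin. Two lemmas are needed. The first recovers a kernel from a prescribed value function.

**LEMMA 3.** *Let $q$ be continuously differentiable on $R^n\times R^m$, and suppose that $q-\frac\mu2(|a|^2-|b|^2)$ is convex-concave for some $\mu>0$. Put $T=(\nabla_1q,-\nabla_2q)$ and take $C_1=\{0\}$, $C_2=\{0\}$. There is a convex-concave kernel $k$ with Lipschitz gradient such that $T(a,b)$ is the only saddle point of $L_{a,b}$ whenever $T(a,b)>0$. If $q$ is $C^\infty$, then so is $k$, and $\nabla_1^2k$ and $-\nabla_2^2k$ are positive definite.*

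**PROOF:** By fact 1, for each $(x,y)$ the function $q(a,b)-x^Ta+y^Tb$ has a saddle point. Call the saddle value $-k(x,y)$. The saddle point solves $T(a,b)=(x,y)$, so $T$ is onto. Since $T$ is strongly monotone, it has a Lipschitz inverse.

Apply (1) and (2) with the roles of $(a,b)$ and $(x,y)$ exchanged. They show that $k$ is convex-concave and, because $T^{-1}$ is continuous, that $k$ is continuously differentiable with $(\nabla_1k,-\nabla_2k)=T^{-1}$. Hence $T(a,b)$ is the only stationary point of $k-a^Tx+b^Ty$. If it is positive, it is an isolated saddle point of $L_{a,b}$. It is then the only one, because the saddle points form a convex set.

If $q$ is $C^\infty$, then $DT$ has positive definite symmetric part, and hence so does its inverse. This and the inverse function theorem give the last assertion. □

The second lemma shows that the inequality of Lemma 1 becomes almost an equality, on average, after a suitable oscillation is added. Distances between matrices are measured in the operator norm. If $\varphi$ is supported in the open unit cube $\Omega$ of $R^{n+m}$, its *copy* in the cube $p_0+\ell\Omega$ is $\ell^2\varphi((p-p_0)/\ell)$. Copying preserves the values of the Hessian and their relative frequencies, and it multiplies the gradient by $\ell$.

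**LEMMA 4.** *For $S\in\mathcal K$ and $\theta>0$ there is a smooth $\varphi$ with compact support in $\Omega$ such that $S+\nabla^2\varphi$ is everywhere within $\theta$ of $\mathcal K$ and, for every $r$,*

$$\int_\Omega\Delta_r(S+\nabla^2\varphi)\ge\Gamma_r(S)-\theta.$$

**PROOF:** We use induction on $\operatorname{rank}H+\operatorname{rank}G$. If $H=0$ or $G=0$, take $\varphi=0$ and use Lemma 1.

Otherwise choose eigenvectors $\xi$ of $H$ and $\eta$ of $G$ for positive eigenvalues, scaled so that $|\xi|^2$ and $|\eta|^2$ equal those eigenvalues. Put $d=(\xi,\eta)$ and $S_\pm=S\pm dd^T$. In $S_\pm$ the matrices $H$ and $G$ are replaced by $H\pm\xi\xi^T$ and $G\mp\eta\eta^T$. So $S_\pm\in\mathcal K$, and in each case the sum of the ranks has dropped by one. Let $\varphi_\pm$ be given by the induction hypothesis for $S_\pm$ and $\theta/2$. Minors are affine along rank one lines, so

$$(11)\qquad\Gamma_r(S)=\tfrac12\Gamma_r(S_+)+\tfrac12\Gamma_r(S_-).$$

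Let $h$ be a smooth periodic function with $|h''|\le1$, such that $h''=1$ on nearly half of each period and $h''=-1$ on nearly half. Let $\chi$ be smooth with compact support in $\Omega$, with $0\le\chi\le1$ and with $\chi=1$ on a slightly smaller cube. Put

$$\varphi_0(p)=\omega^{-2}\chi(p)\,h(\omega d^Tp).$$

Then $\nabla^2\varphi_0=\chi h''dd^T+O(1/\omega)$. For large $\omega$, the matrix $S+\nabla^2\varphi_0$ is therefore within $\theta$ of the segment $[S_-,S_+]\subset\mathcal K$. Moreover it equals $S_+$ and $S_-$ exactly on two open sets, whose volumes can both be made as near to $1/2$ as we please.

Fill nearly all of these two sets with finitely many disjoint cubes. Obtain $\varphi$ by adding to $\varphi_0$ the copies of $\varphi_+$ in the cubes of the first set and the copies of $\varphi_-$ in the cubes of the second. The distance condition still holds. Since $\Delta_r\ge0$ outside these cubes, (11) gives the integral inequality once both families of cubes have total volume close enough to $1/2$. □

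**THEOREM 3.** (Sharpness) *Let $X\subset R^n_+$ and $Y\subset R^m_+$ be convex bodies and take $C_1=\{0\}$, $C_2=\{0\}$. There are $C^\infty$ kernels $k_j$, with $\nabla_1^2k_j$ and $-\nabla_2^2k_j$ positive definite, which have the following property. For any closed balls $A_1$, $A_2$ centred at the origin, (H) holds for all large $j$, and the corresponding solutions $\bar x_j$ satisfy, for every $r$,*

$$\lim_{j\to\infty}\int_{A_1\times A_2}\Delta_r\Big(\frac{\partial\bar x_j}{\partial b}\Big)=c_r(A_1,X)\,c_r(A_2,Y).$$

**PROOF:** Choose compact convex sets $X_j\subset\operatorname{int}X$ converging to $X$, and let $f_j$ be a mollification of $s(\cdot\mid X_j)$ of radius $1/j$. Then $f_j$ is smooth and convex, $\nabla f_j\in X_j$, and $f_j\to s(\cdot\mid X)$ locally uniformly. Define $g_j$ from $Y$ in the same way. Write $e_r$ for the sum of the principal minors of order $r$. We claim that for every ball $A_1$ centred at the origin

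$$(12)\qquad\int_{A_1}e_r(\nabla^2f_j)\to c_r(A_1,X).$$

For $\varepsilon>0$ the injective map $I+\varepsilon\nabla f_j$ sends $A_1$ onto a subset of $A_1+\varepsilon X$ of volume $\sum_r\varepsilon^r\int_{A_1}e_r(\nabla^2f_j)$. The preimage of a point $\alpha$ is the minimiser of $\varepsilon f_j(a)+\frac12|a-\alpha|^2$. These minimisers converge to the minimiser of $\varepsilon s(a\mid X)+\frac12|a-\alpha|^2$, which is $\alpha$ minus its projection onto $\varepsilon X$.

If $\alpha$ is interior to $A_1+\varepsilon X$, the length of that vector is less than the radius of $A_1$. So $\alpha$ lies in the image of $A_1$ for all large $j$. The volumes of the images therefore converge to $\operatorname{vol}(A_1+\varepsilon X)$ for each $\varepsilon$. Convergence of the coefficients is (12). The same argument applies to $g_j$.

Now fix $j$. Let $Z=[-j,j]^{n+m}$, and let $S(p)\in\mathcal K$ be the Hessian of $f_j(a)-g_j(b)$ at $p=(a,b)$. Its off-diagonal block vanishes, so

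$$(13)\qquad\Gamma_r(S(p))=e_r(\nabla^2f_j(a))\,e_r(\nabla^2g_j(b)).$$

Choose $\mu>0$ so small that the function

$$q^0(a,b)=f_j(a)-g_j(b)+\tfrac{3\mu}2\big(|a|^2-|b|^2\big)$$

has $(\nabla_1q^0,-\nabla_2q^0)$ in the interior of $X\times Y$ throughout $Z$. Divide $Z$ into equal cubes on each of which $S(p)$ varies by less than $\mu$. For each cube apply Lemma 4 to the value of $S$ at its centre, with a common $\theta\le\mu$. Subdivide the cube into equal smaller cubes and put a copy of the resulting function in each. Let $q_j$ be $q^0$ plus all these copies.

The Hessian of $q_j$ is everywhere within $2\mu$ of $\mathcal K+3\mu\operatorname{diag}(I,-I)$. So Lemma 3 applies to $q_j$ and gives a kernel $k_j$. If the second subdivision is fine enough, the gradients of the copies are so small that $(\nabla_1q_j,-\nabla_2q_j)$ remains in the interior of $X\times Y$ on $Z$. By Lemmas 2 and 3, (H) then holds whenever $A_1\times A_2\subset Z$, with $\bar x_j=\nabla_1q_j$.

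The off-diagonal block of $\nabla^2q_j$ comes from the copies alone. Hence, on each cube of the first subdivision, the mean of $\Delta_r(\partial\bar x_j/\partial b)$ is at least the value of $\Gamma_r(S)$ at the centre, minus $\theta$. The function $\Gamma_r(S(p))$ is continuous on $Z$. Also, the cubes meeting the boundary of a convex subset of $Z$ have total volume tending to zero with the mesh, uniformly in the subset. We may therefore take the first subdivision so fine, and $\theta$ so small, that

$$\int_W\Delta_r\Big(\frac{\partial\bar x_j}{\partial b}\Big)\ge\int_W\Gamma_r(S(p))\,dp-\frac1j$$

for every $r$ and every convex $W\subset Z$. Take $W=A_1\times A_2$. By (12) and (13) the right side tends to $c_r(A_1,X)c_r(A_2,Y)$, and Theorem 2 supplies the opposite inequality. □

### 4. THE MOND-WEIR SYMMETRIC DUAL PAIR

The second pair of [12] becomes the following after translation.

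**Problem (P1)**

$$\begin{aligned}\text{minimise }\ &k(x,y)+s(x\mid C_1-a)-y^Tz\\&\nabla_2k(x,y)-z\le0\\&y^T[\nabla_2k(x,y)-z]\ge0\\&x\ge0,\quad z\in C_2-b.\end{aligned}$$

**Problem (D1)**

$$\begin{aligned}\text{maximise }\ &k(u,v)-s(v\mid C_2-b)+u^Tw\\&\nabla_1k(u,v)+w\ge0\\&u^T[\nabla_1k(u,v)+w]\le0\\&v\ge0,\quad w\in C_1-a.\end{aligned}$$

Section 2 made no convexity assumption on $L$. We can therefore work with the pseudoconvexity hypothesis of [12], and we need it only at the solutions given in (H).

**Hypothesis (H1)** For each $(a,b)\in A_1\times A_2$, the function $k(u,\bar v)+u^T\bar w$ is pseudoconvex in $u$ at $\bar u$, and $k(\bar x,y)-y^T\bar z$ is pseudoconcave in $y$ at $\bar y$.

**THEOREM 4.** (Sensitivity) *If (P1) and (D1) satisfy (H) and (H1), then all the conclusions of Theorem 2 hold for their solutions. Theorem 3 also holds for this pair.*

**PROOF:** For $v\ge0$ the first two constraints of (P1) give

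$$(v-\bar y)^T[\nabla_2k(\bar x,\bar y)-\bar z]\le0.$$

By (H1), $k(\bar x,v)-v^T\bar z\le k(\bar x,\bar y)-\bar y^T\bar z$. Similarly $k(x,\bar v)+x^T\bar w\ge k(\bar u,\bar v)+\bar u^T\bar w$ for $x\ge0$. Since $v^T\bar z\le s(v\mid C_2-b)$ and $x^T\bar w\le s(x\mid C_1-a)$, the inequalities (8) hold with the objective values of (P1) and (D1). These values are equal, so $(\bar x,\bar v)$ is a saddle point of $L_{a,b}$ and Theorem 1 applies.

If $k$ is convex-concave, then (H1) is automatic. In that case (9) shows that every saddle point gives feasible points of (P1) and (D1) with equal values, and these are optimal by (8). So Lemma 2, and with it Theorem 3, holds for this pair. □

The next example shows that, for both pairs, the square in (10) cannot be replaced by any function of faster growth. It also shows that the Hölder exponent $1/2$ in Corollary 2 is best possible.

EXAMPLE. Let $n=m=1$, and let $\Phi\ge0$ be nondecreasing with $\limsup_{t\to\infty}\Phi(t)/t^2=\infty$. For $j\ge1$ choose $\lambda_j\ge j^j$ with $\Phi(\lambda_j/4)\ge2^j\lambda_j^2$. Choose disjoint open intervals $I_j\subset[2,3]$ of lengths $\ell_j=2^{-j}\lambda_j^{-2}$.

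Fix a smooth $\chi$ with compact support in $(0,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. Let $\chi_j$ be $\chi$ transferred affinely to $I_j$. Let $\Lambda$ be a large multiple of $4\pi$ and put $\omega_j=2^j\Lambda\lambda_j$. Define

$$q(a,b)=\tfrac12a^2-g(b)+\sum_j\frac{\chi_j(b)}{2\omega_j^2}\cos\big(\omega_j(a+\lambda_jb)\big),$$

where $g(0)=g'(0)=0$, and $g''$ equals $1+\lambda_j^2$ on $I_j$ and $1$ elsewhere. Since $\sum\lambda_j^2\ell_j=1$, the function $g$ is continuously differentiable.

The $j$th term of the series has gradient $O(2^{-j}/\Lambda)$. Its second derivative in $a$ is at most $1/2$ in absolute value, and its second derivative in $b$ is at most $\frac12\lambda_j^2(1+O(1/\Lambda))$ in absolute value. So for large $\Lambda$, Lemma 3 applies with $\mu=1/2$, and $T>0$ on $[1,4]^2$. For the resulting kernel both pairs satisfy (H) with $A_1=A_2=[1,4]$, and $\bar x=\nabla_1q$ is unique.

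On the middle half of $I_j$,

$$\bar x(a,b)=a-\frac1{2\omega_j}\sin\big(\omega_j(a+\lambda_jb)\big),$$

and the phase runs through a whole number of periods. Thus $|\partial\bar x/\partial b|\ge\lambda_j/4$ on a subset of $I_j$ of length $\ell_j/3$. For every $a\in[1,4]$ we obtain

$$\int_2^3\Phi\big(|\partial\bar x/\partial b|\big)\,db\ge\sum_j\tfrac13\,\ell_j\Phi(\lambda_j/4)=\infty.$$

Also $\bar x(a,\cdot)$ changes by $1/\omega_j$ over a distance $\pi/(\omega_j\lambda_j)$. Since $\lambda_j\ge j^j$, it satisfies no Hölder condition of order greater than $1/2$.

### 5. SPECIAL CASES

Equality in (10) occurs already for a linear program. Take $n=m=1$, $k=\lambda xy$ with $\lambda>0$, $C_1=C_2=\{0\}$, $A_1=[0,1]$ and $A_2=[-1,0]$. Then $\bar x=-b/\lambda$ and $\bar v=a/\lambda$ are optimal. With $X=Y=[0,1/\lambda]$, both sides of (10) equal $\lambda^{-2}$.

The main special case in [12] is $s(y\mid C_2)=\sqrt{y^TCy}$ with $C$ positive semidefinite. There it is natural to vary the matrix $C$. If $C$ depends affinely on a parameter and remains positive semidefinite, then $\sqrt{y^TCy}$ is concave in that parameter. The next corollary covers this case, as well as dilations and Minkowski combinations $(1-t)C_2+tC_2'$.

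**COROLLARY 3.** *Let $C_2(t)$ be nonempty compact convex sets, defined for $t$ in an open convex set $O\subset R^l$, such that $s(y\mid C_2(t))$ is concave in $t$ for every $y$. Replace $C_2-b$ by $C_2(t)$ in either pair, and assume the hypotheses of Theorem 2 or Theorem 4 respectively, with $A_2\subset O$. Then $\partial\bar x/\partial t$ and all its minors are square integrable on $A_1\times A_2$.*

**PROOF:** As before, $(\bar x,\bar v)$ is a saddle point of $k(x,y)+s(x\mid C_1-a)-s(y\mid C_2(t))$ on the nonnegative orthants. Let $-q(a,t)$ be the saddle value, and let $\eta(a,t)$ be a subgradient at $t$ of the convex function $-s(\bar v\mid C_2(\cdot))$. Inequality (1) is unchanged. The saddle point property also gives

$$q(a,t')-q(a,t)\le s(\bar v\mid C_2(t'))-s(\bar v\mid C_2(t))\le-(t'-t)^T\eta(a,t),$$

which is (2) with $\eta$ in place of $y$. The function $s(v\mid C_2(t))$ is convex-concave in $(v,t)$, so $\eta$ is bounded by fact 2. Apply Theorem 1, with a ball containing the values of $\eta$ in place of $Y$. □

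Some restriction on the motion of $C_2$ is necessary, because the conclusion fails for rotations. Take $n=m=2$, $k=x^Ty$ and $C_1=\{0\}$, and let $C_2(t)$ be the segment with endpoints $(2,2)\pm(\cos t,\sin t)$. Hypothesis (H) holds with $A_1=[1,2]^2$, $A_2=[0,\pi]$ and $\bar v=a$, and $\bar x$ maximises $a^Tx$ over the segment. For every $a\in A_1$ it jumps from one endpoint to the other when the segment becomes perpendicular to $a$.

Finally, Theorem 1 takes a simple form when the variables are constrained to lie in $X$ and $Y$ and the perturbations are normally distributed.

**COROLLARY 4.** *Let $L$ be continuous and convex-concave on a product $X\times Y$ of nonempty compact convex sets, and let $(x(a,b),y(a,b))$ be a saddle point of $L_{a,b}$ on $X\times Y$. Let $a$ and $b$ be independent centred normal vectors with covariance matrices $\sigma^2I$ and $\tau^2I$, where $\sigma,\tau>0$. Then for every $r$*

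$$\mathbf E\,\Delta_r\Big(\frac{\partial x}{\partial b}\Big)\le\frac{V_r(X)\,V_r(Y)}{(2\pi\sigma\tau)^r}.$$

*If $X$ and $Y$ are convex bodies, the right side is the supremum of the left side over all such $L$.*

**PROOF:** Write the density of $a$ as $f(|a|)$. It is the integral, against $-f'(\rho)\,d\rho$, of the indicator functions of the centred balls of radius $\rho$. Moreover

$$\int_0^\infty\kappa_{n-r}\rho^{n-r}\big(-f'(\rho)\big)\,d\rho=\int_{R^{n-r}}f(|u|)\,du=(2\pi\sigma^2)^{-r/2}.$$

The density of $b$ is treated in the same way. Integrating (4) over both radii gives the inequality. For the last assertion, translate $X$ and $Y$ into the nonnegative orthants, take $L=k_j$ from Theorem 3, and apply Fatou's lemma to the integral over the radii. □

For the simplex of probability vectors in $R^n$, $V_1/\sqrt{2\pi}$ is the expected maximum of $n$ independent standard normal variables, which is at most $\sqrt{2\log n}$. So for every $n\times m$ matrix game perturbed as in Corollary 4, whatever its payoff matrix, the optimal strategy satisfies

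$$\mathbf E\sum_{i,j}\Big(\frac{\partial x_i}{\partial b_j}\Big)^2\le\frac{2\sqrt{\log n\,\log m}}{\sigma\tau}.$$

A first moment bound of order $\sqrt{\log n}/\sigma$ for the response of a single decision maker to a perturbation of its own costs is known from online learning [1]. The bound above is a second moment bound for the response to a perturbation of the opponent's costs.
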